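# Incomplete Contracts and the Cost of Raising Awareness

Claude

*Autonomous unpublished manuscript*

**Abstract.** An expert who has noticed contingencies that nobody else has thought of can choose which of them to raise. We ask how many a mechanism can take into account when the expected payment to the expert is bounded. We assume quasi-linear utility, voluntary participation, a fixed number of outcomes, and a bounded private valuation with bounded density. Contingencies are noticed independently, given a depth of expertise that has bounded density and is unknown to the designer. We show that the expert's outcome and payment in any such mechanism are reproduced up to $\varepsilon$ by a contract in which he raises at most $N$ contingencies. The bound $N$ does not depend on the number of contingencies, their probabilities, or their payoff consequences. For a designer with bounded payoffs and costly funds, incomplete contracts are thus nearly optimal, even with full commitment and no writing costs. In a procurement model with $m$ small contingencies, efficiency under pooled awareness requires payments of order $\sqrt m$. With payments of smaller order, no mechanism asymptotically improves on a static reverse auction.

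## 1. Introduction

Contracts for complex projects leave out most of what could affect them. A common explanation is that the parties are unaware of the missing contingencies. Often, however, one party is aware of them. An experienced contractor sees many problems that the buyer and the other bidders do not. To explain incompleteness by unawareness, one has to say why the buyer does not pay him to speak up.

Pram and Schipper (2025) show that she can. Their dynamic elaboration mechanisms collect the awareness of all agents, share it, and implement the outcome that is efficient at the pooled awareness level. An agent who raises awareness receives a bonus large enough to outweigh anything he could gain by silence. This suggests that asymmetric awareness need not make contracts incomplete, and that suitably amended auctions can handle complex projects. It leaves open what pooling costs as projects grow more complex, and what a designer who cares about that cost should do.

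We show that such a designer can give up on almost all contingencies. Consider an *expert*, an agent whose awareness includes everybody else's. His participation is voluntary, and he has a bounded, continuously distributed private valuation for each of finitely many outcomes. He notices contingencies independently, given a depth of expertise about which the designer is uncertain. A *short contract* offers him at most $N$ deals, and he qualifies for a deal by raising at most $N$ contingencies.

Theorem 1 says that his outcome and payment in every mechanism with bounded expected payments are reproduced up to $\varepsilon$ by a short contract. The bound $N$ is the same whether there are a hundred contingencies or a billion. The original mechanism may be dynamic and random, and it may exploit any interactions among contingencies. It follows that short contracts are nearly optimal for a designer who contracts with the expert, whenever her payoffs are bounded and money is costly to her. This needs no writing costs, renegotiation, or risk aversion.

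There are three obstacles to such a result. First, incentive compatibility places little direct restriction on how decisions depend on awareness. The expert can only understate his awareness, so large enough bonuses support arbitrary dependence. We therefore study the deals available to him rather than the deal he takes. Availability is increasing in awareness, and because his valuation is private, availability determines the decision.

Second, an increasing event can depend on all contingencies in an essential way, as a majority count does. This is where uncertainty about expertise matters. An event that is sensitive to many contingencies becomes much more likely when the expert knows slightly more, which can happen only on a small range of depths.

Third, unforeseen contingencies are individually unlikely, so we cannot in general list a few important ones in advance. The expert must choose which to raise. But a more knowledgeable expert can then search for combinations that were meant for a less knowledgeable one. The qualifying lists must work at all depths at once.

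We then quantify the cost of pooling in a procurement model. An expert competes with an unaware rival whose cost is affected by $m$ contingencies, each of size proportional to $1/\sqrt m$. Theorem 2 bounds the welfare gain at every level of expected payments. It also gives a scoring rule that asymptotically attains at least $13/16$ of the bound, and nearly all of it when the aggregate stakes are small. The rule ignores thin submissions and gives more weight to fuller ones. Efficiency costs order $\sqrt m$, although its benefit stays bounded. With payments of smaller order, the gain over a static reverse auction vanishes.

Section 2 presents the model. Section 3 proves the main theorem from a combinatorial lemma, which is proved in Section 4. Section 5 treats procurement, and Section 6 discusses the scope of the results.

### 1.1 Related Literature

We build on the model of Pram and Schipper (2025), who name optimal mechanism design under unawareness as an open direction. Herweg and Schmidt (2020) and Piermont (2024) also construct procedures that elicit awareness. Filiz-Ozbay (2012) and Auster (2013) study a more aware principal who may leave contingencies out of her offer. Francetich and Schipper (2025) study disclosure to an unaware principal who screens. In our setting the designer commits to any mechanism she likes, and we bound what all mechanisms with a given budget can do.

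Earlier accounts of incompleteness rest on costs of writing or thinking (Dye (1985a), Bajari and Tadelis (2001), Battigalli and Maggi (2002), Tirole (2009)) or on signaling through the contract offered (Allen and Gale (1992), Spier (1992)). Maskin and Tirole (1999) argue that indescribability alone is not enough. The closest results in spirit are those of Segal (1999) and Hart and Moore (1999), where the value of contracting vanishes as the environment grows complex. Their friction is renegotiation. Ours is the rent from selective disclosure.

Formally, awareness acts like hard evidence (Green and Laffont (1986), Bull and Watson (2007); see also Krähmer and Strausz (2024) and Gan and Li (2026)). That uncertainty about the amount of evidence shelters concealment is known from Dye (1985b), Shin (2003), and Dziuda (2011). Fishman and Hagerty (1990) and Glazer and Rubinstein (2004) take a limit on the amount of evidence examined as given. We show that such a limit costs little. The comparison of order $\sqrt m$ with order one in Section 5 resembles the arguments of Mailath and Postlewaite (1990) and Al-Najjar and Smorodinsky (2000), with contingencies in the role of agents. Rounding a menu to a grid is a standard device (e.g., Babaioff, Gonczarowski, and Nisan (2022)).

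Our combinatorial tool is a version, for mixtures of product measures, of a conjecture of Friedgut (1999): increasing events of bounded total influence are close to events with small minimal elements. Liu and Meng (2026) proved the conjecture, building on Hatami (2012), and Filmus and Minzer (2026) present a sharper bound. Those theorems concern one product measure. We need one approximation for a whole family of measures and give a direct proof. It borrows the averaging of influence over a range of biases (e.g., Dinur and Friedgut (2009)), random restrictions at dyadic scales (e.g., Kelman et al. (2021)), and the principle that nearly linear Boolean functions are simple (Friedgut, Kalai, and Naor (2002)).

## 2. Model

### 2.1 Awareness and Valuations

Let $K$ be a finite set of contingencies of which the other participants are initially unaware. The expert's *awareness level* is a set $S\subseteq K$. He can raise any subset of $S$ and nothing outside it.

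There are $d$ outcomes besides a default. A lottery is a vector in $\Delta:=\{x\in\mathbb R^d_+:\sum_a x_a\le1\}$. A *deal* is a pair $(x,\tau)\in\Delta\times\mathbb R$, where $\tau$ is paid to the expert. His utility is $v\cdot x+\tau$, where $v\in[-1,1]^d$ is his private valuation. The *null deal* $(0,0)$ is his outside option.

**Assumption 1 (Uncertain expertise).** A depth $\alpha\in[0,1]$ is drawn with density at most $B$. Given $\alpha$, each $k\in K$ belongs to $S$ independently with probability $\pi_k(\alpha)$. Each $\pi_k:[0,1]\to[0,1)$ is continuously differentiable, with $\pi_k'\ge\pi_k$.

We write $\mu$ for the resulting distribution of $S$, and $\mathbb E_\alpha$ for expectation given $\alpha$. The leading case is $\pi_k(\alpha)=\alpha q_k$: contingency $k$ applies to the project with probability $q_k<1$, and if so the expert notices it with probability $\alpha$. The $q_k$ may differ and may be arbitrarily small.

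**Assumption 2 (Private valuations).** The actual distribution of $(v,S)$ has density at most $D$ with respect to the product of the uniform distribution on $[-1,1]^d$ and $\mu$.

This permits correlation between valuation and awareness, as well as bounded departures from $\mu$.

**Example 1.** A buyer assigns a project to the expert or to a rival. There are $m$ contingencies, with $m$ even. The depth $\alpha$ is uniform and $\pi_k(\alpha)=\alpha/2$. When the rival is aware of $S$, his cost is $p_0+Z(S)$, where
$$Z(S):=\sum_{k\in S}w_k .$$
Half of the entries $w_k$ equal $\omega/\sqrt m$ and half equal $-\omega/\sqrt m$, for a constant $\omega\in(0,1]$. An entry is evident to everyone once its contingency is raised.

The expert's cost is $p_0-v$, with $v$ uniform on $[-1,1]$ and independent of $(\alpha,S)$. He gets the project with probability $x$ and is paid $p_0x+\tau$. We call $\tau$ his *premium*. Efficiency under pooled awareness assigns him the project when $v+Z(S)\ge0$.

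Suppose the buyer invites comments, shares them, and then runs a reverse second price auction. The expert does best by raising only the contingencies that increase his rival's cost. This moves the rival's bid by about $\alpha\omega\sqrt m/4$, whereas the standard deviation of $Z(S)$ is at most $\omega/2$. $\Box$

### 2.2 Mechanisms

We describe a mechanism by what the expert can obtain in it.

**Definition 1 (Mechanism).** A *mechanism* consists of menus of deals $(\mathcal M(S))_{S\subseteq K}$ and a measurable choice $(x(v,S),\tau(v,S))\in\mathcal M(S)$ such that:

1. each menu contains the null deal, and its payments are bounded above;
2. $S'\subseteq S$ implies $\mathcal M(S')\subseteq\mathcal M(S)$;
3. almost surely, the chosen deal maximizes $v\cdot x+\tau$ over $\mathcal M(S)$.

This covers any static or dynamic procedure in which the expert participates voluntarily and plays a best response. To see this, fix the strategies of the other participants. Fix also their payoff types, or a distribution of these types that is independent of $(v,S)$. Let $\mathcal M(S)$ consist of the null deal and of all pairs of a lottery and an expected payment that the expert can bring about with awareness $S$. The menus are nested because he can behave as if he were less aware.

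In particular, the definition covers the mechanisms of Pram and Schipper (2025) whenever the expert's participation constraint holds. Since nobody is more aware than he is, the game he perceives is the game being played. Conditional dominance then makes truthful reporting a best response.

### 2.3 Short Contracts

**Definition 2 (Short contract).** A *short contract of size $N$* consists of at most $N$ deals and, for each deal, a family of *qualifying lists* $T\subseteq K$ with $|T|\le N$. It includes the null deal, for which the empty list qualifies. The expert picks a deal and raises one of its qualifying lists.

A short contract, with any optimal choice by the expert, is a mechanism. He would obtain the same deal if he were unaware of everything except the $N$ or fewer contingencies he raises.

The number of qualifying lists is not restricted. A clause may grant a price increase if any one of many unlikely hazards is pointed out. Proposition 1 below bounds the whole document when contingencies are not rare.

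## 3. Incompleteness

**Theorem 1.** *For all $\varepsilon>0$, $R\ge0$, $d$, $B$, and $D$ there is a number $N$ with the following property. Under Assumptions 1 and 2, for every mechanism with $\mathbb E\tau\le R$ there is a short contract of size $N$ in which any optimal choice $(\tilde x,\tilde\tau)$ of the expert satisfies*
$$\mathbb E\|\tilde x-x\|_1\le\varepsilon,\qquad \Pr(|\tilde\tau-\tau|>\varepsilon)\le\varepsilon,\qquad \mathbb E\tilde\tau\le\mathbb E\tau+\varepsilon .$$

The number $N$ depends neither on $K$ nor on the functions $\pi_k$. The bound on payments often follows from familiar requirements. Suppose there are $n$ other agents whose valuations are at most one. Their ex-post participation constraints and no deficit imply $\tau\le n$.

Say that an increasing function $g:2^K\to\{0,1\}$ has *width at most $n$* if every $S$ with $g(S)=1$ has a subset $T$ with $|T|\le n$ and $g(T)=1$. The following lemma is proved in Section 4.

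**Lemma 1.** *For all $\eta\in(0,1)$ and $B$ there is a number $n(\eta,B)$ such that, under Assumption 1, for every increasing $f:2^K\to\{0,1\}$ there is an increasing $g$ of width at most $n(\eta,B)$ with $\mu(f\ne g)\le\eta$.*

**Proof of Theorem 1.** Fix $\theta\in(0,1)$. Constants in $O(\cdot)$ depend only on $d$ and $D$. For $v\in\mathbb R^d$ let
$$u(v,S):=\sup_{(x,\tau)\in\mathcal M(S)}(v\cdot x+\tau),\qquad c(S):=u(0,S).$$
The function $u$ is nonnegative, convex in $v$, and increasing in $S$. It is increasing and 1-Lipschitz in each coordinate of $v$.

The chosen deal satisfies $v\cdot x+\tau=u(v,S)\ge c(S)-1$. Hence $\tau\ge c(S)-2$ and $\mathbb Ec\le R+2$. With $\bar\tau:=(R+2)/\theta$, Markov's inequality gives $\Pr(c>\bar\tau)\le\theta$.

*Step 1: A finite set of deals.* Let $\mathcal Z$ be the set of deals whose coordinates are multiples of $\theta^2$ and whose payment lies in $[-2d-4,\bar\tau]$. For $z=(x,\tau)\in\mathcal Z$, let $f_z(S)=1$ if
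$$v\cdot x+\tau\le u(v,S)\quad\text{for all }v\in[-2,2]^d,$$
and let $f_z(S)=0$ otherwise. Each $f_z$ is increasing. Put $\beta:=(4d+2)\theta^2$. We claim that whenever $c(S)\le\bar\tau$ and $v\in[-2,2]^d$,
$$u(v,S)-\beta\ \le\ \max_{z=(x,\tau)\in\mathcal Z:\ f_z(S)=1}(v\cdot x+\tau)\ \le\ u(v,S).\tag{1}$$

The upper bound holds by definition. For the lower bound, take $(x,\tau)\in\mathcal M(S)$ within $\theta^2$ of optimal at $v$. Then $-3\le\tau\le\bar\tau$. Round $x$ and $\tau-2d\theta^2$ down to multiples of $\theta^2$. The resulting deal $z$ lies in $\mathcal Z$. At every valuation in $[-2,2]^d$, it is worse than $(x,\tau)$ by an amount between $0$ and $(4d+1)\theta^2$. Thus $f_z(S)=1$, and (1) follows.

*Step 2: The contract.* Apply Lemma 1 to each $f_z$ with
$$\eta:=\frac{\theta}{D|\mathcal Z|(\bar\tau+2)},$$
obtaining $g_z$. For the null deal, take $g_z=f_z\equiv1$. Offer the deals in $\mathcal Z$, and let the qualifying lists of $z$ be the minimal sets on which $g_z=1$. This is a short contract of size $\max\{|\mathcal Z|,n(\eta,B)\}$.

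By Assumption 2, the probability that $g_z(S)\ne f_z(S)$ for some $z$ is at most $\theta/(\bar\tau+2)$. Call $S$ *good* if there is no such $z$ and $c(S)\le\bar\tau$. Then $S$ is good with probability at least $1-2\theta$. For good $S$, (1) shows that the expert's indirect utility $\tilde u$ from the contract satisfies $u-\beta\le\tilde u\le u$ on $[-2,2]^d$.

*Step 3: Outcomes.* Fix a good $S$ and a coordinate $a$ with unit vector $e_a$. Let
$$q(v):=\frac{u(v+\theta e_a,S)-u(v,S)}{\theta}\in[0,1].$$
A deal chosen at $v$ is also available at $v\pm\theta e_a$. Therefore
$$q(v-\theta e_a)\le x_a\le q(v),\qquad q(v-\theta e_a)-\beta/\theta\le\tilde x_a\le q(v)+\beta/\theta .$$
It follows that $|\tilde x_a-x_a|\le q(v)-q(v-\theta e_a)+\beta/\theta$.

The difference $q(v)-q(v-\theta e_a)$ is nonnegative, and its integral over $v_a\in[-1,1]$ telescopes to at most $\theta$. Assumption 2 now gives
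$$\mathbb E\|\tilde x-x\|_1\le d\,(D\theta/2+\beta/\theta)+4\theta=O(\theta).$$

*Step 4: Payments.* For good $S$, we have $\tilde\tau-\tau=\tilde u-u-v\cdot(\tilde x-x)$, so $|\tilde\tau-\tau|\le\beta+\|\tilde x-x\|_1$. If $c(S)>\bar\tau$, then $\tilde\tau-\tau\le\bar\tau-c(S)+2\le2$. In the remaining case, $\tilde\tau-\tau\le\bar\tau+2$, and this case has probability at most $\theta/(\bar\tau+2)$.

Hence both $\mathbb E(\tilde\tau-\tau)^+$ and $\mathbb E\min\{1,|\tilde\tau-\tau|\}$ are $O(\theta)$. Taking $\theta$ small enough proves the theorem. $\Box$

A designer for whom money is costly imposes the bound on payments herself. Let her payoff be $b(v,S)\cdot x-\kappa\tau$, where $\kappa>0$ and $b$ is any measurable function with values in $[-1,1]^d$. After rescaling, this includes both profit and welfare with a shadow cost of public funds.

**Corollary 1.** *Under Assumptions 1 and 2, for every $\varepsilon>0$ some short contract gives the designer an expected payoff within $\varepsilon$ of the supremum over all mechanisms. Its size depends only on $\varepsilon,\kappa,d,B$, and $D$.*

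**Proof.** The supremum is finite because participation implies $\tau\ge-1$. Offering only the null deal yields zero. Choose a mechanism with nonnegative payoff within $\varepsilon/2$ of the supremum. It has $\mathbb E\tau\le1/\kappa$. Apply Theorem 1 with $R=1/\kappa$ and accuracy $\varepsilon/(2+2\kappa)$. $\Box$

When contingencies are not rare, the entire contract has bounded length.

**Proposition 1.** *Suppose in addition that $\pi_k(\alpha)\ge q\alpha$ for all $k$ and $\alpha$, where $q>0$. Then the contracts in Theorem 1 and Corollary 1 can be chosen so that all qualifying lists together mention at most $N$ contingencies, with $N$ now also depending on $q$.*

**Proof.** Let $g$ be increasing with width at most $n$, and let $p>0$. We claim that there is a set $J$, of size bounded in terms of $n,p,\eta$, such that $g(S\cap J)=g(S)$ with probability at least $1-\eta$ under every product measure whose inclusion probabilities are all at least $p$.

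We use induction on $n$. Constant functions, which include the case $n=0$, are trivial. Otherwise choose $r$ with $(1-p^n)^r\le\eta$, and take a maximal family of pairwise disjoint minimal sets of $g$.

If the family has at least $r$ members, let $J$ be the union of $r$ of them. Then $g(S\cap J)=1$ with probability at least $1-\eta$.

If it has fewer, its union $J_0$ has fewer than $rn$ elements and meets every minimal set. For each $T\subseteq J_0$, the function $g(T\cup\cdot)$ on $K\setminus J_0$ has width at most $n-1$. Let $J_T$ be the set supplied for it by induction. By monotonicity, $J=J_0\cup\bigcup_TJ_T$ proves the claim.

Except with probability $\eta$, we have $\alpha\ge\eta/B$. Taking $p=q\eta/B$ therefore gives $\mu(g(S\cap J)\ne g(S))\le2\eta$. In Step 2 above, use $\eta/3$ in place of $\eta$ and replace each $g_z$ by its restriction to the corresponding set $J$. $\Box$

## 4. Short Lists for Increasing Events

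To prove Lemma 1, we go through the contingencies in thin random layers. In each layer, the expert may keep one contingency, and the others are replaced by simulated ones. We first analyze a single layer.

We use standard facts about the orthogonal decomposition on a product space (O'Donnell (2014), Chapter 8). Let $X$ contain each element $e$ of a finite set independently with probability $p_e$. Any function $H(X)$ is a sum of orthogonal components $H_A$, where $H_A$ depends only on the coordinates in $A$ and has mean zero in each of them. Norms are $L^2$ norms.

For increasing $H$ with values in $\{0,1\}$, call $e$ *pivotal* for $X$ if $H(X\cup\{e\})\ne H(X\setminus\{e\})$. Let $a_e$ be the probability of this event. Then $H_{\{e\}}=a_e(1_{e\in X}-p_e)$, and the *total influence* is
$$I(H):=\sum_A|A|\,\|H_A\|^2=\sum_ep_e(1-p_e)a_e .$$
Moreover, $\partial\,\mathbb EH/\partial p_e=a_e$, which is the Margulis–Russo formula.

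**Lemma 2.** *Let $H$ be increasing with values in $\{0,1\}$, and let all $p_e\le p^*\le1/2$. Let $V$ be the variance of $H$ and let $W:=\sum_{|A|\ge2}\|H_A\|^2$. Let $Y^1,\dots,Y^4$ be independent copies of $X$, and set*
$$\widehat H:=\max_{T\subseteq X,\ |T|\le1}\ \min_{1\le i\le4}H(T\cup Y^i).$$
*Then $\Pr(\widehat H\ne H(X))\le C(\sqrt{VW}+p^*)$ for an absolute constant $C$.*

**Proof.** Write $H=q+L+Q$, where $q=\mathbb EH$, $L=\sum_eH_{\{e\}}$, and $\|Q\|^2=W$. Put
$$\sigma_e^2:=p_e(1-p_e),\qquad V_1:=\sum_e\sigma_e^2a_e^2,\qquad A_1:=\sum_e\sigma_e^2a_e^2(1-a_e),\qquad \Gamma:=\sqrt{VW}.$$
Thus $V=q(1-q)=V_1+W$, $W\le\Gamma$, and $p_e\le2\sigma_e^2$.

*Step 1: Moment bounds.* The terms of $L$ are independent and bounded by one in absolute value. Any sum $L'$ of some of them, with variance $V'\le1/4$, therefore satisfies
$$\mathbb EL'^4\le3V'^2+V'\le2V'.\tag{2}$$
Since $H=H^2=(q+L)^2+Q(H+q+L)$, for every function $\phi$ we have
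$$\big|\mathbb E[H\phi]-\mathbb E[(q+L)^2\phi]\big|\le\sqrt W\,\big(2\|\phi\|+\|L\phi\|\big).\tag{3}$$

Taking $\phi=L$ and using (2) gives
$$|(1-2q)V_1-\mathbb EL^3|\le4\Gamma.\tag{4}$$
Now $\mathbb EL^3=\sum_e\sigma_e^2(1-2p_e)a_e^3$ lies between $0$ and $\sum_e\sigma_e^2a_e^3$. Hence
$$A_1\le V_1-\mathbb EL^3\le2qV+4\Gamma.\tag{5}$$

If $q\ge3/4$, then (4) gives $V_1\le8\Gamma$, and so $V\le9\Gamma$.

If $q<3/4$, divide the terms of $L$ into two sums $L'$ and $L''$ whose variances $V'$ and $V''$ differ by at most $p^*$. This is possible because each term has variance at most $p^*$. For $\phi=L'L''$, independence and (2) give
$$\mathbb E[(q+L)^2\phi]=2V'V'',\qquad\|\phi\|=\sqrt{V'V''},\qquad\|L\phi\|\le2\sqrt2\,\|\phi\|.$$
Also $|\mathbb E[H\phi]|=|\mathbb E[Q\phi]|\le\sqrt W\|\phi\|$. By (3), $\sqrt{V'V''}\le3\sqrt W$. Therefore $V_1\le6\sqrt W+p^*$ and $V\le7\sqrt W+p^*$. In this case $q\le4V$, so $qV\le4V(7\sqrt W+p^*)$.

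Since $V\le1/4$, in both cases we obtain
$$qV\le14\Gamma+p^*.\tag{6}$$

*Step 2: False positives.* Let $P_+:=\Pr(\widehat H=1,\ H(X)=0)$. If $\widehat H=1$, then either $H(Y^i)=1$ for at least two indices $i$, or some $e\in X$ is pivotal for at least two of the $Y^i$. Moreover, $\Pr(e\in X,\ H(X)=0)\le p_e(1-a_e)$. A union bound gives
$$P_+\le6q^2(1-q)+6\sum_ep_e(1-a_e)a_e^2\le6qV+12A_1 .$$

*Step 3: Total error.* The probability that $\widehat H\ne H(X)$ equals $2P_++q-\Pr(\widehat H=1)$.

If $q\ge3/4$, then $q-\Pr(\widehat H=1)\le q-q^4\le3V\le27\Gamma$.

If $q<3/4$, use the fact that $\widehat H=1$ whenever some $e\in X$ is pivotal for all four $Y^i$. Two given elements $e,e'$ are both pivotal for all four with probability at most $\min\{a_e,a_{e'}\}^4\le a_e^2a_{e'}^2$. Bonferroni's inequality yields
$$\Pr(\widehat H=1)\ge\sum_ep_ea_e^4-\frac12\Big(\sum_ep_ea_e^2\Big)^2\ge V_1-2A_1-2V^2 .$$
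Since $q-V_1=q^2+W$ and $V\le q\le4V$, it follows that $q-\Pr(\widehat H=1)\le6qV+W+2A_1$.

Inequalities (5) and (6) complete the proof. $\Box$

**Proof of Lemma 1.**

*Step 1: Splitting contingencies.* Replace each $k$ by $\nu$ copies. Given $\alpha$, include each copy $e$ of $k$ in a random set $X$ independently with probability
$$p_e(\alpha):=1-(1-\pi_k(\alpha))^{1/\nu}.$$
The set of contingencies with a copy in $X$ is distributed as $S$, so we may regard $f$ as an increasing function of $X$. We have
$$p_e'=(1-p_e)\frac{\pi_k'}{\nu(1-\pi_k)}\ge(1-p_e)\frac{-\log(1-\pi_k)}{\nu}=-(1-p_e)\log(1-p_e)\ge p_e(1-p_e).$$
By taking $\nu$ large, we can make $p^*:=\max_ep_e(1)$ as small as we wish.

*Step 2: An influence bound.* Call $F(X,\alpha)\in\{0,1\}$ a *rule* if it is increasing in both arguments. For a rule, $\varphi(\alpha):=\mathbb E_\alpha F(X,\alpha)$ is increasing. For $\alpha'>\alpha$ we have $\varphi(\alpha')\ge\mathbb E_{\alpha'}F(X,\alpha)$. The Margulis–Russo formula and Step 1 thus give $\varphi'(\alpha)\ge I(F(\cdot,\alpha))$ wherever the derivative exists, with influence computed at depth $\alpha$. Since $\int\varphi'\le1$ and $\alpha$ has density at most $B$,
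$$\mathbb E\,I(F(\cdot,\alpha))\le B.\tag{7}$$
This holds for every rule, so we can use it again after each modification of $f$.

*Step 3: Processing layers.* Put $\rho:=\eta/(16B)$ and $\ell:=\log(1/\rho)$, and fix an integer $J$ to be chosen below. We construct random rules $F_t$ and random sets $U_t$ of unprocessed copies, all independent of $(X,\alpha)$. They will have the following property:

$(*)$ If $F_t(X,\alpha)=1$, then some $T\subseteq X\setminus U_t$ with $|T|\le n_t$ satisfies $F_t(T\cup(X\cap U_t),\alpha)=1$.

Begin with $F_0=f$, $n_0=0$, and $U_0$ the set of all copies. Given $F_t$ and $U_t$, form a layer $G$ by including each element of $U_t$ independently with a deterministic probability $\delta_t$. Set $U_{t+1}:=U_t\setminus G$. Draw fresh independent uniform variables $\zeta_e^i\in[0,1]$ for $i=1,\dots,4$, and let $Y^i_\alpha:=\{e\in G:\zeta_e^i\le p_e(\alpha)\}$. Define
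$$F_{t+1}(X,\alpha):=\max_{T_0\subseteq X\cap G,\ |T_0|\le1}\ \min_{1\le i\le4}F_t\big((X\setminus G)\cup T_0\cup Y_\alpha^i,\ \alpha\big).$$
This is again a rule. It satisfies $(*)$ with $n_{t+1}=4n_t+1$: take the union of $T_0$ and the four sets that $(*)$ provides for $F_t$. In particular, $n_t\le4^t$.

We now choose $\delta_t$. Let $\gamma_j$ be the expected sum of $\|F_t(\cdot,\alpha)_A\|^2$ over the sets $A$ with $|A\cap U_t|=j$. The expectation is over $\alpha$ and all earlier random choices. By (7), $\sum_jj\gamma_j\le B$.

Fixing $X\setminus G$ turns $F_t(\cdot,\alpha)$ into a function $H$ of $X\cap G$. Let $V$ and $W$ be as in Lemma 2 for this function. Averaged over $X\setminus G$, they equal the total squared norm of the components with $|A\cap G|\ge1$ and $|A\cap G|\ge2$, respectively. For layer probability $\delta$, this gives
$$\mathbb EV\le\delta B,\qquad \mathbb EW\le\sum_{j\ge1}\gamma_j\min\{1,\delta^2j^2\}=\delta\sum_{j\ge1}j\gamma_j\min\Big\{\frac1{\delta j},\delta j\Big\}.$$
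For each $j$, the last minimum sums to at most 4 over $\delta\in\{2^{-1},\dots,2^{-J}\}$. Hence one of these values, which we take as $\delta_t$, has $\mathbb EW\le4\delta_tB/J$. Lemma 2 and the Cauchy–Schwarz inequality give
$$\Pr(F_{t+1}\ne F_t)\le C\big(2\delta_tB/\sqrt J+p^*\big).$$

Stop at the first $t^*$ with $\sum_{t<t^*}\delta_t\ge\ell$. This sum is at most $\ell+1$, so $t^*\le2^J(\ell+1)$ and
$$\Pr(F_{t^*}\ne f)\le C(\ell+1)\big(2B/\sqrt J+2^Jp^*\big).$$
Choose first $J$, depending only on $\eta$ and $B$, and then $\nu$, so that this is at most $\eta/4$. The bound $n^*:=4^{2^J(\ell+1)}$ on $n_{t^*}$ depends only on $\eta$ and $B$.

*Step 4: Returning to contingencies.* The set $U:=U_{t^*}$ contains each copy independently with probability at most $e^{-\ell}=\rho$. Let $X'$ be obtained from $X$ by replacing $X\cap U$ with a fresh sample on $U$, generated from uniform variables as above. Then $(X,\alpha)\mapsto F_{t^*}(X',\alpha)$ is a rule, and by $(*)$ it has width at most $n^*$ for every $\alpha$.

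Given $\alpha$ and the choices in Step 3, $X'$ has the same distribution as $X$. Moreover, by (7),
$$\Pr(f(X')\ne f(X))=2\,\mathbb E\sum_{A\cap U\ne\emptyset}\|f_A\|^2\le2\rho B=\eta/8 .$$
The new rule therefore differs from $f(X)$ with probability at most $\eta/2$.

Next we generate $X$ from $(S,\alpha)$. Order the copies of each $k$ uniformly at random. If $k\in S$, include an initial segment of them, whose length is binomial with parameters $\nu$ and $p_e(\alpha)$, conditioned to be positive. (Take length one if $p_e(\alpha)=0$.) These distributions have monotone likelihood ratios. Using one uniform quantile for each $k$ thus makes the length increasing in $\alpha$.

The resulting $X$ has the correct distribution and is increasing in $(S,\alpha)$. Any $n^*$ copies belong to at most $n^*$ contingencies. Fix all the auxiliary random choices at values for which the error is no greater than its average. We obtain a deterministic rule $F(S,\alpha)$, of width at most $n^*$ for every $\alpha$, with
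$$\Pr(F(S,\alpha)\ne f(S))\le\eta/2.$$

*Step 5: Removing the dependence on depth.* Let $M:=\lceil12/\eta\rceil$. Choose $0=\alpha_0<\dots<\alpha_M=1$ so that each interval between consecutive points has probability $1/M$. Each has length at least $h:=1/(MB)$. Since $\pi_k'\ge\pi_k$, we have $\pi_k(\alpha_{j+1})\ge(1+h)\pi_k(\alpha_j)$.

Fix a large integer $\Lambda$. Let $j_0$ be the first index with $\sum_k\pi_k(\alpha_j)\ge\Lambda$, or $M+1$ if there is none. For $j_0\le j<M$, choose $K_j\subseteq K$ with $\sum_{k\in K_j}\pi_k(\alpha_j)\in[\Lambda,\Lambda+1]$. Say that $S$ *passes test $j$* if $|S\cap K_j|\ge(1+h/2)\Lambda$.

Test $j$ *errs* if it is passed while $\alpha\le\alpha_j$, or failed while $\alpha\ge\alpha_{j+1}$. Given $\alpha$, the variance of $|S\cap K_j|$ is at most its mean. By Chebyshev's inequality, we can choose $\Lambda$, depending only on $M$ and $B$, so that each test errs with probability at most $1/M^2$.

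Set $g(S)=1$ exactly when at least one of the following holds:

- $S$ passes some test $j$ with $F(S,\alpha_j)=1$;
- $S$ has a subset $T$ with $|T|\le M\Lambda$ and $f(T)=1$.

This function is increasing and has width at most $n^*+M\Lambda$. Except with probability $1/M$, no test errs. Suppose that none does, and let $\alpha\in[\alpha_i,\alpha_{i+1})$.

*Case 1: $i\le j_0-2$.* All tests fail, so $g(S)=f(S)$ unless $|S|>M\Lambda$. Since $\mathbb E_\alpha|S|<\Lambda$, this contributes error at most $1/M$.

*Case 2: $i\ge j_0+1$.* Test $i-1$ is passed and all tests beyond $i$ fail. Hence
$$F(S,\alpha_{i-1})\le g(S)\le\max\{F(S,\alpha),f(S)\}.$$
So $g(S)=f(S)$ whenever $F(S,\alpha_{i-1})=F(S,\alpha)=f(S)$. Let $\varphi(\alpha)=\mathbb E_\alpha F(S,\alpha)$. Given $\alpha$, the first equality fails with probability at most $\varphi(\alpha_{i+1})-\varphi(\alpha_{i-1})$. Summed over the intervals, this contributes at most $2/M$. The second equality fails with total probability at most $\eta/2$.

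*Case 3: $i\in\{j_0-1,j_0\}$.* This has probability at most $2/M$.

Altogether, $\mu(f\ne g)\le\eta/2+6/M\le\eta$. $\Box$

## 5. Procurement with Many Small Contingencies

We return to Example 1 and ask how much efficiency a given expected premium can buy. Relative to always using the rival, surplus at the pooled awareness level is $x(v+Z)$.

In the static reverse second price auction, nothing is raised and the rival bids $p_0$. The expert wins when $v\ge0$, his premium is zero, and expected surplus is $1/4$. Define the *gain* of a mechanism as $\mathbb E[x(v+Z)]-1/4$.

Let $\psi(\alpha):=\frac\alpha2(1-\frac\alpha2)$, so that $\mathbb E_\alpha Z=0$ and $\mathbb E_\alpha Z^2=\omega^2\psi(\alpha)$. For $r>0$ define
$$\Phi(r):=\max\Big\{\int_0^1\psi\,(2\lambda-\lambda^2)\,d\alpha\ :\ \lambda:[0,1]\to[0,1],\ \int_0^1(1-\alpha)\lambda\,d\alpha\le r\Big\}.$$
Pointwise maximization of the Lagrangian, with multiplier $2\xi$, gives the maximizer
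$$\lambda^*(\alpha)=\Big(1-\xi\,\frac{1-\alpha}{\psi(\alpha)}\Big)^+.\tag{8}$$
For $r\ge1/2$, we have $\xi=0$ and $\lambda^*\equiv1$. For $r<1/2$, continuity provides a $\xi>0$ at which the constraint binds, and $\lambda^*(0)=0$. In both cases $\lambda^*$ is continuous and increasing.

**Definition 3 (Discounted scoring rule).** Fix $r>0$ and let $\lambda_j:=\lambda^*(\min\{1,2j/m\})$. Let $\bar Z$ be $Z$ truncated to $[-1,1]$. When the expert raises a set $T$ of $n$ contingencies, define the *score* and the *fee* by
$$s(T):=\lambda_n\bar Z(T),\qquad \phi(T):=\frac{\lambda_n}2+\frac{\omega}{2\sqrt m}\sum_{j=1}^n\lambda_j .$$
He may take the project with premium $\phi(T)+s(T)/2$, or decline it and receive $\phi(T)-s(T)/2$.

**Theorem 2.** *Consider Example 1, with $\omega$ fixed.*

*(i) Every mechanism with expected premium at most $R\ge0$ has gain at most*
$$\frac{\omega^2}4\,\Phi\Big(\frac{4(R+1)}{\omega\sqrt m}\Big)\ \le\ \frac{\sqrt{R+1}}{2\,m^{1/4}} .$$

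*(ii) For each $r>0$, it is optimal in the discounted scoring rule to participate and to raise all of $S$. As $m\to\infty$, the expected premium is $(r+o(1))\,\omega\sqrt m/4$ and the gain is at least*
$$\Big(1-\frac{3\omega^2}{16}\Big)\frac{\omega^2}4\,\Phi(r)-o(1).$$

*(iii) The infimum of the expected premium over mechanisms that are efficient under pooled awareness is of order $\sqrt m$.*

**Proof.** *(i)* With $u$ as in Section 3, define
$$s(S):=u(1,S)-u(-1,S)-1,\qquad \bar u(S):=\tfrac12\big(u(1,S)+u(-1,S)\big).$$
For almost every $v$, $x(v,S)$ is the derivative of $u(\cdot,S)$. Thus $\int_{-1}^1x\,dv=1+s$. Given this integral, $\int_{-1}^1 vx\,dv$ is largest when $x=1_{v\ge-s}$. Since $\mathbb EZ=0$,
$$\text{gain}\ \le\ \mathbb E\big[Zs/2-s^2/4\big],\tag{9}$$
with equality for that threshold rule.

For $\alpha>0$, let $\lambda(\alpha):=\mathbb E_\alpha[Zs]/(\omega^2\psi)$. The Cauchy–Schwarz inequality gives $\mathbb E_\alpha s^2\ge\lambda^2\omega^2\psi$. The gain is therefore at most
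$$\frac{\omega^2}4\int_0^1\psi\,(2\lambda-\lambda^2)\,d\alpha.$$

Write $\partial_kh(S):=h(S\cup\{k\})-h(S\setminus\{k\})$. Both $u(1,\cdot)$ and $u(-1,\cdot)$ are increasing, so $|\partial_ks|\le2\,\partial_k\bar u$. Let $\bar U(\alpha):=\mathbb E_\alpha\bar u$, so that $\bar U'=\frac12\sum_k\mathbb E_\alpha\partial_k\bar u$. Then
$$|\mathbb E_\alpha[Zs]|=\psi\,\Big|\sum_kw_k\,\mathbb E_\alpha\partial_ks\Big|\le\frac{4\omega\psi}{\sqrt m}\,\bar U'(\alpha).$$
That is, $|\lambda|\le4\bar U'/(\omega\sqrt m)$.

We also have $\bar u(S)\le u(v,S)+(1-v)/2\le\tau(v,S)+1$. Integrating by parts and using $\bar U(0)\ge0$,
$$R+1\ \ge\ \int_0^1\bar U\,d\alpha\ \ge\ \int_0^1(1-\alpha)\bar U'\,d\alpha\ \ge\ \frac{\omega\sqrt m}4\int_0^1(1-\alpha)|\lambda|\,d\alpha .$$
Truncating $\lambda$ to $[0,1]$ neither lowers $2\lambda-\lambda^2$ nor raises $|\lambda|$. This proves the first bound.

For the second, use $\psi\le1/4$ and $2\lambda-\lambda^2\le\min\{1,2\lambda\}$. Splitting the integral according to whether $1-\alpha\le\sqrt{2r}$ gives $\Phi(r)\le\sqrt{r/2}$. Substitute and use $\omega\le1$.

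*(ii)* Adding a contingency to a set of size $n$ changes the score by at most
$$\lambda_{n+1}\,\omega/\sqrt m+(\lambda_{n+1}-\lambda_n).$$
This is exactly twice the increase in the fee. So both $\phi+s/2$ and $\phi-s/2$ are increasing in $T$. They are nonnegative because $|s|\le\lambda_n$. It is therefore optimal to participate, raise all of $S$, and take the project when $v\ge-s(S)$.

By the law of large numbers, $2|S|/m\to\alpha$ in probability. Hence the expected premium is
$$\frac{\omega\sqrt m}4\Big(\int_0^1\!\!\int_0^\alpha\lambda^*(y)\,dy\,d\alpha+o(1)\Big)=\frac{\omega\sqrt m}4\Big(\int_0^1(1-\alpha)\lambda^*\,d\alpha+o(1)\Big).$$
The last integral equals $\min\{r,1/2\}$. This is the stated premium for $r\le1/2$. For $r>1/2$ the rule is the same as for $r=1/2$ and leaves part of the budget unspent, so in that range the premium stated in (ii) holds only as an upper bound.

Equality holds in (9), and $Z\bar Z\ge\bar Z^2$. The gain is thus at least
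$$\tfrac14\,\mathbb E\big[(2\lambda_{|S|}-\lambda_{|S|}^2)\bar Z^2\big]=\tfrac14\int_0^1(2\lambda^*-\lambda^{*2})\,\mathbb E_\alpha\bar Z^2\,d\alpha+o(1).$$
Finally, $\bar Z^2\ge Z^2-Z^4/4$ and $\mathbb E_\alpha Z^4\le3\omega^4\psi^2+\omega^4\psi/m$. Since $\psi\le1/4$,
$$\mathbb E_\alpha\bar Z^2\ge\omega^2\psi\Big(1-\frac{3\omega^2}{16}-\frac{\omega^2}{4m}\Big).$$

*(iii)* For $r=1/2$, the scoring rule has $s=\bar Z$ and is efficient. By (ii), its expected premium is of order $\sqrt m$ and its gain is bounded away from zero. All efficient mechanisms have the same gain, so (i) gives the lower bound. $\Box$

Formula (8) has a familiar form. The weight placed on disclosures is discounted in proportion to the inverse hazard rate $1-\alpha$ of expertise. Listening to an expert of depth $\alpha$ requires a fee for each contingency, and every more knowledgeable expert collects that fee too. When $r<1/2$, the scoring rule therefore ignores all submissions below a certain length.

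Both kinds of private information are needed for pooling to be expensive.

**Proposition 2.** *Modify Example 1 in either of the following ways.*

*(a) If it is known that $\alpha=1$, then for every $\varepsilon\in(0,1)$ and every $m$, some mechanism with expected premium at most $1+\varepsilon^{-1/2}$ is efficient with probability at least $1-\varepsilon$.*

*(b) If the buyer observes $v$, efficiency is attainable with a premium of at most one.*

**Proof.** (a) Let $n_0:=m/2-\frac12\sqrt{m/\varepsilon}$. If $|T|<n_0$, offer only the null deal. Otherwise offer the two deals of Definition 3 with
$$s(T)=\bar Z(T),\qquad\phi(T)=\frac12+\frac{\omega(|T|-n_0)}{2\sqrt m}.$$
As before, raising everything is optimal, and the outcome is efficient when $|S|\ge n_0$. The variance of $|S|$ is $m/4$, so this event has probability at least $1-\varepsilon$. Moreover, $\mathbb E(|S|-n_0)^+\le\sqrt{m/\varepsilon}$, which bounds the premium.

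(b) Choose the efficient $x$ given the contingencies raised, and pay $\tau=-vx$. The expert is indifferent among all reports. $\Box$

## 6. Discussion

Our results are consistent with those of Pram and Schipper (2025). Their Clarke mechanism avoids a deficit by charging the bonus to the other agents, and their reverse auction charges it to the buyer. Theorem 2 shows that in Example 1 someone must bear a cost of order $\sqrt m$, however the bonus is designed. Theorem 1 describes what remains possible when nobody will bear a cost that grows with complexity.

We let mechanisms depend on the whole set $K$. A designer who is herself unaware has fewer mechanisms at her disposal, so Theorem 1 and Theorem 2(i) apply to everything she can do. We do not claim that she could write down the short contract, since its construction uses $K$ and the probabilities $\pi_k$. The scoring rule asks less of her. It refers only to the number of contingencies raised and to their total cost.

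Theorem 1 concerns the expert's deal. When there are other strategic agents, it can be applied for each profile of their types, with the same $N$. It says nothing about their incentives under the short contract. Nor does it restrict decisions to which the expert is indifferent, such as the choice between two of his rivals. We have also assumed that the expert's awareness includes everyone else's. With incomparable awareness levels, conditional dominance need not make an agent's strategy a best response in the game actually played, and Definition 1 need not apply.

The number of outcomes is held fixed, and $N$ depends on it. Projects in which each new contingency brings a new design option that the expert values differently are therefore not covered. Finally, our bound on $N$ is very large. With the other parameters fixed, it is doubly exponential in a power of $1/\varepsilon$. Its significance is that it does not grow with the complexity of the project. We do not know its true order.
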